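# The exact noise threshold for determining the rank of a complex Anti-Wishart matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Janik and Nowak showed how the number $n$ of rows of a matrix $\mathcal A$ can be read off from the $k\times k$ matrix $\mathcal A^\dagger\mathcal A$ when $n<k$. We find how much noise any such procedure can tolerate. The rows are complex Gaussian with a known covariance $\Sigma$, whose spectrum has a limit and stays away from $0$ and $\infty$. The noise is GUE with known variance $s$ per entry, and $n,k,s$ grow in proportion. Then $n$ can be found with probability tending to one if and only if, to leading order,
$$s\le\sup_{r>0}\big[\operatorname{tr}(\Sigma^{-1}+r)^{-2}-n/r^2\big].$$
For $\Sigma=1$ this reads $n^{1/3}+s^{1/3}\le k^{1/3}$. Above the threshold we compute the best possible success probability. For correlated data the threshold can exceed, by an arbitrarily large factor, the noise level that closes the gap above the zero modes.

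## 1 Introduction

The rank of a covariance or overlap matrix $\Omega=\mathcal A^\dagger\mathcal A$ counts the samples, sources or hidden features behind it. Janik and Nowak [1] derived the distribution of $\Omega$ for Gaussian $\mathcal A$ of any size $n\times k$. They noted that in the Anti-Wishart case $n<k$ one can recover $n$ by taking successive Schur complements until they vanish, and they proposed this as a test of empirical matrices for redundancy. Empirical entries carry errors, however, and then no Schur complement vanishes.

With additive noise, two situations can arise. Weak noise spreads the $k-n$ zero modes into a band separated from the other eigenvalues, and the eigenvalues on each side of the gap can be counted [2]. Stronger noise merges the bands. Counting then fails, but this does not show that the information about $n$ is lost.

For bounded rank the limits of detection are well studied [3, 4]. The closest work is that of Jung, Chung and Lee [5], who found the optimal test between two fixed ranks for weak signals. For rank proportional to $k$, work on matrix denoising [6, 7] treats the limiting spectrum and the log-likelihood at order $k^2$. Telling $n$ from $n+1$ requires a likelihood ratio to accuracy $o(1)$.

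We solve this problem for complex matrices with known covariance and known GUE noise level, in the proportional limit specified in section 2. For uncorrelated columns, exact determination becomes impossible just when the bands have merged. For correlated columns it can survive the merging, and the optimal test uses the spectrum of a shifted matrix. The lower bound comes from a recurrence in $n$ that is exact at every size.

Section 2 defines the ensemble, and section 3 derives the recurrence. Section 4 constructs two eigenvalue statistics. Section 5 combines these ingredients and states the theorem. After the conclusions, one appendix compares the threshold with the spectral gap and another proves two technical steps.

## 2 Noisy Wishart and Anti-Wishart matrices

Let $\Sigma$ be a positive definite $k\times k$ matrix, and let $\Pi=\Sigma^{-1}$ have eigenvalues $p_1,\dots,p_k$. Take a complex $m\times k$ matrix $\mathcal A$ with density $\pi^{-mk}(\det\Pi)^m e^{-\operatorname{tr}\Pi\Omega}$, where $\Omega=\mathcal A^\dagger\mathcal A$. The ensemble of [1] is $\Sigma=1$. We observe
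$$X=\Omega+\sqrt s\,H,$$
where $H$ is an independent hermitian matrix with density proportional to $e^{-\operatorname{tr}H^2/2}$. Both $\Sigma$ and $s>0$ are known.

We write $P_m$ for the law of $X$ and for its density, and put
$$L_m=\frac{P_{m+1}}{P_m},\qquad \delta_m=\int(P_{m+1}-P_m)_+\,dX .$$
Our main task is to evaluate the total variation distance $\delta_n$.

Set $Y=X-s\Pi$. Expanding the Gaussian density $P_0(X-\Omega)$ gives
$$P_m(X)=P_0(X)(\det\Pi)^mZ_m(0),\qquad Z_m(t)=\int\frac{d\mathcal A}{\pi^{mk}}\,e^{\operatorname{tr}(Y/s+t)\Omega-\operatorname{tr}\Omega^2/2s},\tag{1}$$
with $Z_0=1$. Each $Z_m$ is entire in $t$, positive for real $t$, and depends on $X$ and $\Pi$ only through the eigenvalues of $Y$. Moreover
$$Z_m(t)/Z_m(0)=\mathbb E_m\big[e^{t\operatorname{tr}\Omega}\,\big|\,X\big].\tag{2}$$

From section 4 onwards we work in the following *proportional limit*:

- $k\to\infty$, with $n/k\to c\in(0,\infty)$ and $s/k\to\eta\in(0,\infty)$;
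- all $p_i$ lie in a fixed interval $[p_-,p_+]\subset(0,\infty)$, and their empirical distribution converges to a measure $\nu$.

The threshold will be
$$\eta_*=\sup_{r>0}\varphi(r),\qquad \varphi(r)=\int\frac{d\nu(p)}{(p+r)^2}-\frac c{r^2}.\tag{3}$$
It is positive for $c<1$ and zero for $c\ge1$.

## 3 Recurrence relations

We first trade $\mathcal A$ for an $m\times m$ matrix, as is usual for inverse characteristic polynomials (compare [8]). Write
$$e^{-\operatorname{tr}\Omega^2/2s}=\mathbb E\,e^{-i\operatorname{tr}B\mathcal A\mathcal A^\dagger},$$
where $B$ is hermitian with density proportional to $e^{-s\operatorname{tr}B^2/2}$. If $Y/s+t$ is negative definite, we may integrate over $\mathcal A$ first. In terms of the eigenvalues of $B$, with $\Delta$ the Vandermonde determinant,
$$Z_m(t)=\frac{s^{m(m-1)/2}}{\prod_{j=1}^m j!}\int\Delta(\lambda)^2\prod_{l=1}^m\sqrt{\frac s{2\pi}}\,\frac{e^{-s\lambda_l^2/2}\,d\lambda_l}{\det(-Y/s-t+i\lambda_l)}.$$

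Substitute $v=t-i\lambda$. For $m=1$ this gives
$$\tau_1(t):=e^{-st^2/2}Z_1(t)=\sqrt{\frac s{2\pi}}\int\frac{e^{sv^2/2-stv}}{\det(-Y/s-v)}\,|dv| .$$
By Cauchy's theorem the integral may be taken along any vertical line to the left of the poles. Hence each derivative in $t$ inserts a factor $-sv$, and Andréief's identity yields
$$\tau_m:=\det\big[\tau_1^{(i+j)}\big]_{i,j=0}^{m-1}=(-s)^{m(m-1)/2}\Big(\prod_{j<m}j!\Big)e^{-mst^2/2}Z_m(t).\tag{4}$$
By analyticity, (4) holds for all $t$.

Sylvester's determinant identity, which also underlies Appendix B of [1], gives the Toda equation
$$\tau_{m+1}\tau_{m-1}=\tau_m\tau_m''-(\tau_m')^2,\qquad \tau_0=1 .$$
This step is classical; see [9] for its use in random matrix theory. Inserting (4), we obtain for $m\ge1$
$$a_m(t):=\frac{Z_{m+1}Z_{m-1}}{Z_m^2}=1-\frac{(\log Z_m)''}{ms}.\tag{5}$$
Since $\log Z_m$ is convex, $0<a_m(t)\le1$ for real $t$. At $t=0$, writing $a_m=a_m(0)$, equations (1) and (2) give
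$$\boxed{\;a_m=\frac{P_{m+1}(X)P_{m-1}(X)}{P_m(X)^2}=1-\frac{\operatorname{Var}_m(\operatorname{tr}\Omega\mid X)}{ms}\;}\tag{6}$$

Thus a good estimator of $\operatorname{tr}\Omega$ forces neighbouring ranks to overlap. For example, the best affine function of $\operatorname{tr}X$ has mean squared error $\big[(n\operatorname{tr}\Sigma^2)^{-1}+(sk)^{-1}\big]^{-1}$. Suppose an estimator of the rank errs with probability $e_m$ under $P_m$. Use $a_n\le\sqrt{a_n}$ and Cauchy–Schwarz where it returns $n$, and $a_n\le1$ elsewhere. This gives, at every finite size,
$$e_n+\sqrt{e_{n-1}e_{n+1}}\ \ge\ \mathbb E_na_n\ \ge\ 1-\Big(\frac nk+\frac s{\operatorname{tr}\Sigma^2}\Big)^{-1}.$$
The next section supplies the estimator that reaches the true threshold.

The recurrence has a second consequence. Appendix B shows that, with an absolute constant $K$ and for all sufficiently large $n$,
$$\big|a_n(x/\sqrt{ns})-a_n(0)\big|\le K\sqrt{|x|/\log n}\qquad(|x|\le n^{1/4}),\tag{7}$$
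uniformly in $X,k,s,\Sigma$. Put $T=\operatorname{tr}\Omega/\sqrt{ns}$. Integrating (5) twice, we find for fixed $x$
$$\log\mathbb E_n\big[e^{x(T-\mathbb E_n[T|X])}\,\big|\,X\big]=\tfrac12(1-a_n)x^2+O\big(|x|^{5/2}/\sqrt{\log n}\big).\tag{8}$$
So the conditional law of $T$ is asymptotically Gaussian, uniformly in the observed matrix.

## 4 Eigenvalue fluctuations

Define
$$z(w)=\frac cw-\eta w-\int\frac{d\nu(p)}{w-p},\qquad S=\frac{\operatorname{tr}\Omega-n\operatorname{tr}\Sigma}{k}.$$
Let $\Gamma_1$ (outer) and $\Gamma_2$ (inner) be disjoint counterclockwise contours that enclose $[p_-,p_+]$ and leave $(-\infty,0]$ outside. Let $f$ be real on $\mathbb R$ and analytic in a horizontal strip around $\mathbb R$ containing $z(\Gamma_1)$ and $z(\Gamma_2)$. With $F=f\circ z$, put
$$V=\oint_{\Gamma_1}\!\oint_{\Gamma_2}\frac{F(w_1)F(w_2)}{(w_1-w_2)^2}\frac{dw_2\,dw_1}{(2\pi i)^2},\qquad D=-\oint\frac{F}{w}\frac{dw}{2\pi i},\qquad C=-c\oint\frac{F}{w^2}\frac{dw}{2\pi i}.$$
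Appendix B proves that, for suitable constants $\gamma_k$, the statistic $\xi_f=\operatorname{tr}f(Y/k)-\gamma_k$ satisfies
$$\begin{aligned}(S,\xi_f)&\Rightarrow N\left(0,\begin{pmatrix}c\int p^{-2}d\nu&C\\C&V\end{pmatrix}\right)&&\text{with $n$ rows},\\ \xi_f&\Rightarrow N(D,V)&&\text{with $n+1$ rows}.\end{aligned}\tag{9}$$

### Construction of the optimal statistics

Assume $\eta>\eta_*$. In the upper half-plane $\mathbb H$ we have $\operatorname{Im}z=\beta\operatorname{Im}w$, where
$$\beta(w)=\int\frac{d\nu(p)}{|w-p|^2}-\eta-\frac c{|w|^2}.$$
On each semicircle $w=re^{i\vartheta}$, $0<\vartheta<\pi$, we have $\partial_\vartheta\beta<0$. Also $\beta(-r)=\varphi(r)-\eta<0$. Therefore the open set
$$E=\{w\in\mathbb H:\operatorname{Im}z(w)<0\}$$
meets each semicircle in a nonempty arc ending at $-r$. It is thus a simply connected domain.

The domain $E$ contains the upper half of a neighbourhood of each point of $[-\infty,r_0]\cup[r_1,\infty]$, for small enough $r_0\in(0,p_-)$ and large enough $r_1>p_+$. By reflection, a Riemann map $\Phi:E\to\mathbb H$ extends conformally to the union $\hat E$ of $E$, its mirror image and $(\mathbb R\cup\{\infty\})\setminus[r_0,r_1]$. We normalize it by
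$$\Phi(0)=0,\qquad \Phi(w)/w\to1\quad(w\to\infty),$$
and set $\kappa=\Phi'(0)>0$. The image $\Phi(\hat E)$ is the Riemann sphere minus a compact segment of the positive axis.

As $\zeta\in\mathbb H$ approaches a nonzero real point, $w=\Phi^{-1}(\zeta)$ approaches $\partial E$ and stays away from $0$ and $\infty$. Then $\operatorname{Im}z(w)\to0$. Indeed, $\beta$ vanishes at nonreal boundary points, and near real ones we have $0<-\operatorname{Im}z\le(\eta+c|w|^{-2})\operatorname{Im}w$. By reflection, $z\circ\Phi^{-1}$ is analytic on $\mathbb C\setminus\{0\}$. Its simple poles at $0$ and $\infty$ determine it up to a real constant $b$:
$$z=b-\eta\Phi+\frac{c\kappa}{\Phi}.\tag{10}$$
In particular $z$ has exactly one critical point $w_0$ in $E$, and
$$z(w_0)=b-id,\qquad d=2\sqrt{c\eta\kappa}.\tag{11}$$

The function
$$\zeta(y)=\frac{b-y+\sqrt{(y-b)^2+d^2}}{2\eta}$$
is analytic and nonzero for $|\operatorname{Im}y|<d$, and it inverts (10) when $\Phi$ is near the positive axis. Take for $\Gamma_1,\Gamma_2$ the preimages under $\Phi$ of two thin ellipses around the omitted segment. On these contours $|\operatorname{Im}z|<d$ and $\zeta\circ z=\Phi$. We may therefore apply (9) to
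$$f_1=-\log\zeta=\operatorname{arsinh}\frac{y-b}{d}+\text{const},\qquad f_2=\frac{c\kappa}{\zeta}.$$

Two residue rules suffice for the evaluation. Suppose $F=F_++F_-$, with $F_+$ analytic on and inside $\Gamma_1$, and $F_-$ analytic on $\hat E$. Then $V=\oint FF_+'\,dw/2\pi i$. Also, if $G$ is analytic on $\hat E$, then $\oint G\,dw/(2\pi iw)=G(\infty)-G(0)$.

For $f_1$ we have $F_+=-\log w$ and $F_-=-\log(\Phi/w)$. Hence
$$V=D=-\log\kappa=:I .\tag{12}$$

For $f_2$ we have $F_+=c/w$ and $F_-=c\kappa/\Phi-c/w$, whose poles at $0$ cancel. Since $F=z-b+\eta\Phi$ by (10),
$$V=C=c\int p^{-2}d\nu-c\eta(1-\kappa).$$
With $n$ rows it follows that
$$R:=\frac{k}{\sqrt{ns}}\,(S-\xi_{f_2})\Rightarrow N(0,1-\kappa).\tag{13}$$

## 5 The probability of determining $n$

We continue with $\eta>\eta_*$ and first bound $a_n$ from below. Given $X$, the variables $R$ and $T$ differ by a constant. Fix $\varepsilon>0$. On the event $a_n\le\kappa-\varepsilon$, equation (8) and the continuity theorem for moment generating functions show that the conditional distribution function of $R$ is uniformly within $o(1)$ of a Gaussian one with variance at least $1-\kappa+\varepsilon$. Shifting a centred Gaussian only increases its mass outside $[-M,M]$. Thus
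$$\Pr(|R|>M)\ge P_n(a_n\le\kappa-\varepsilon)\,\Pr\big(|N(0,1-\kappa+\varepsilon)|>M\big)-o(1).$$
Let $k\to\infty$ using (13), and then let $M\to\infty$. The ratio of the two Gaussian tails tends to zero, so
$$P_n(a_n\le\kappa-\varepsilon)\to0 .$$

The same holds with $n+1$ in place of $n$. Hence, for some $\varepsilon_k\to0$, the event $\mathcal G=\{a_{n+1}\ge\kappa-\varepsilon_k\}$ has $P_{n+1}(\mathcal G)\to1$. Now (6) gives a sharp second moment bound:
$$\mathbb E_n[L_n^2\,1_{\mathcal G}]=\int_{\mathcal G}\frac{P_{n+2}}{a_{n+1}}\,dX\le e^{I}+o(1).\tag{14}$$

The statistic $\xi=\xi_{f_1}$ saturates this bound. Let $N\sim N(0,I)$ and $h_M(x)=\min(e^{x-I/2},M)$. We expand the square below, write the cross term as an expectation under $P_{n+1}$, and use (9), (12) and (14):
$$\limsup_k\,\mathbb E_n\big(L_n1_{\mathcal G}-h_M(\xi)\big)^2\le\mathbb E\big(e^{N-I/2}-h_M(N)\big)^2 .$$
The right side vanishes as $M\to\infty$. Also $\mathbb E_n[L_n1_{\mathcal G^c}]=P_{n+1}(\mathcal G^c)\to0$. Consequently
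$$\log L_n=\xi-I/2+o(1)\tag{15}$$
in $P_n$-probability.

The limit law of $L_n$ has mean one, so $L_n$ is uniformly integrable and (15) also holds in $P_{n+1}$-probability. In particular
$$\delta_n\to\mathbb E(1-e^{N-I/2})_+=\operatorname{erf}\sqrt{I/8}.$$
Here $I>0$: the statistic $\operatorname{tr}X/k$ has bounded variance and a mean shift bounded away from zero, so $\delta_n$ cannot tend to zero.

Next suppose $0<\eta\le\eta_*$. The supremum in (3) is then attained at some $r_*$. Consider a larger noise level $\eta'\downarrow\eta_*$, for which $z'(w)=\varphi(-w)-\eta'$. By the open mapping theorem there is a critical point tending to $-r_*$. It is not real, because $\eta'>\eta_*$, and by symmetry we may take it in $\mathbb H$. At this point $\partial_\vartheta\operatorname{Im}z=0$, that is,
$$\beta\cos\vartheta+\sin\vartheta\,\partial_\vartheta\beta=0 .$$
Since $\cos\vartheta<0$ and $\partial_\vartheta\beta<0$, we get $\beta<0$. The point is therefore $w_0$, so $d\to0$ and $I\to\infty$ as $\eta'\downarrow\eta_*$. Adding independent noise cannot increase $\delta_n$. Hence $\delta_n\to1$ for every $\eta\le\eta_*$.

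It remains to pass from pairs of ranks to estimators. By (6), $L_m$ is nonincreasing in $m$. The maximum likelihood estimator $\hat n$ is thus the first $m$ with $L_m\le1$, and
$$P_n(\hat n\ne n)=P_n(L_n>1)+P_n(L_{n-1}\le1).$$
For $\eta\le\eta_*$ this is at most $2-\delta_n-\delta_{n-1}\to0$. For $\eta>\eta_*$, equation (15), applied at $n$ and at $n-1$, shows that each term tends to $\frac12\big(1-\operatorname{erf}\sqrt{I/8}\big)$. Conversely, any estimator $\tilde n$ satisfies
$$\sum_{j=0}^JP_{n+j}(\tilde n=n+j)\le\int\max_{0\le j\le J}P_{n+j}\,dX\le1+\sum_{j=0}^{J-1}\delta_{n+j}.$$
We have proved the following.

**Theorem.** *Consider the complex ensemble of section 2, with $\Sigma$ and $s$ known, in the proportional limit. If $\eta\le\eta_*$, put $\Theta=1$. If $\eta>\eta_*$, let $w_0$ be the unique zero of $z'$ with $\operatorname{Im}w_0>0>\operatorname{Im}z(w_0)$, write $z(w_0)=b-id$, and put*
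$$I=\log\frac{4c\eta}{d^2},\qquad\Theta=\operatorname{erf}\sqrt{I/8}<1 .$$

1. *The total variation distance between $P_n$ and $P_{n+1}$ tends to $\Theta$.*
2. *The maximum likelihood estimator returns $n$ with probability tending to $\Theta$.*
3. *For every estimator $\tilde n$ and every fixed $J\ge1$,*
$$\limsup_{k\to\infty}\ \min_{0\le j\le J}P_{n+j}(\tilde n=n+j)\le\frac{1+J\Theta}{1+J}.$$
4. *If $\eta>\eta_*$, then $\log L_n\Rightarrow N(-I/2,I)$ under $P_n$. Up to a deterministic constant and an error vanishing in probability, $\log L_n$ equals*
$$\operatorname{tr}\operatorname{arsinh}\frac{(X-s\Sigma^{-1})/k-b}{d}.$$

For $\Sigma=1$ and $c<1$, the maximum in (3) is at $r/(1+r)=c^{1/3}$, and $\eta_*=(1-c^{1/3})^3$. The condition $n<k$ of [1] is therefore replaced, to leading order, by
$$n^{1/3}+s^{1/3}\le k^{1/3}.$$
When $s=n$, for instance, one needs $k=8n$ columns. With $s=n$ and only $k=2n$, the point $w_0$ lies on the unit circle at $\cos\vartheta=(1-\sqrt3)/2$. Then $\kappa=(6\sqrt3-9)/4$, and the best success probability is about $0.39$.

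For general $\Sigma$, the relevant eigenvalues are those of $X-s\Sigma^{-1}$. Appendix A shows that they can still determine $n$ after the gap in the spectrum of $X$ has closed.

## 6 Conclusions

For complex matrices in the proportional limit, exact determination of the rank survives Gaussian noise up to the level (3) and no further. Beyond it, a single complex critical value of $z$ fixes both the optimal test and its success probability. The lower bound continues to apply when $\Sigma$ or $s$ is unknown, although the estimator that attains it uses both.

The argument does not cover real matrices. There the determinant (4) is replaced by a Pfaffian, and we have no substitute for (6).

## Appendix A – Comparison with the spectral gap

Let $c<1$, and let $\nu$ have finitely many atoms, $q$ in number. The limiting spectrum of $\Omega/k$ is $\rho=(1-c)\delta_0+\rho_+$, where $\rho_+$ has lower edge $x_->0$.

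By Biane's description of free convolution with a semicircle [10], the gaps in the limiting spectrum of $X/k$ correspond to the intervals outside the support of $\rho$ on which $\int(x-\lambda)^{-2}d\rho(\lambda)<1/\eta$. The gap above the zero modes therefore closes at the level $\eta_{\rm gap}$ given by
$$\frac1{\eta_{\rm gap}}=\inf_{0<x<x_-}\int\frac{d\rho(\lambda)}{(x-\lambda)^2}.$$

For $0<x<x_-$, the Marchenko–Pastur equation [11] says that $r=\int(\lambda-x)^{-1}d\rho_+>0$ solves
$$\psi(r):=\int\frac{d\nu(p)}{p+r}-\frac cr=x .$$
Differentiation gives $1/\psi'(r)=\int(\lambda-x)^{-2}d\rho_+>0$. Note that $\psi'=-\varphi$.

The equation $\psi=x$ has $q+1$ roots. One is $r$. Another, $\tilde r$, exceeds $r$, because $\psi(\infty)=0$. The remaining roots $v_1,\dots,v_{q-1}$ lie between consecutive negative poles. All roots are thus simple, and $\psi'<0$ at each one except $r$. The residues of $1/(\psi-x)$ sum to $-(1-c)/x^2$, so
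$$\int\frac{d\rho(\lambda)}{(x-\lambda)^2}=\frac{1-c}{x^2}+\frac1{\psi'(r)}=\frac1{\varphi(\tilde r)}+\sum_{l=1}^{q-1}\frac1{|\psi'(v_l)|}.$$

If $q=1$, the sum is empty and $x_-=\max_{r>0}\psi$. Then $\tilde r$ runs over the whole range where $\varphi>0$, and $\eta_{\rm gap}=\eta_*$.

If $q\ge2$, the sum is bounded below by a positive constant, since the $v_l$ stay away from the poles for bounded $x$. Hence **$\eta_{\rm gap}<\eta_*$ whenever $q\ge2$.**

The ratio is unbounded. Give $\nu$ mass $\varepsilon$ at $1$ and mass $1-\varepsilon$ at $1/\varepsilon$, and take $c=\varepsilon/8$. Then $\eta_*\ge\varphi(1)\ge\varepsilon/8$. On the other hand $x_-\le\int p^{-1}d\nu\le2\varepsilon$, so $\eta_{\rm gap}\le x_-^2/(1-c)\le5\varepsilon^2$.

## Appendix B – Proofs of (7) and (9)

### Proof of (7)

We use the logarithmic cutoff familiar from Liouville theorems in two dimensions. Put $u_j(x)=(1+j/n)\,a_{n+j}(x/\sqrt{ns})$. For $|j|<n$ we have $0<u_j\le2$. Taking the second difference of (5) in $m$ gives, for $|j|\le n-2$,
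$$(\log u_j)''+u_{j+1}-2u_j+u_{j-1}=0 .$$

Let $\ell=\sqrt{j^2+x^2}$. Let $\chi_j(x)$ equal $1$ for $\ell\le n^{1/4}$, vanish for $\ell\ge n^{1/2}$, and be linear in $\log\ell$ in between. Its gradient there is $4/(\ell\log n)$, so
$$\mathcal E:=\sum_j\int\big[\chi_j'^2+(\chi_{j+1}-\chi_j)^2\big]dx=O(1/\log n).$$

Multiply the equation by $u_j\chi_j^2$, then integrate and sum by parts:
$$\sum_j\int\Big[\frac{u_j'^2\chi_j^2}{u_j}+2u_j'\chi_j\chi_j'+(u_{j+1}-u_j)(u_{j+1}\chi_{j+1}^2-u_j\chi_j^2)\Big]dx=0 .$$
The second term is at least $-u_j'^2\chi_j^2/(2u_j)-2u_j\chi_j'^2$. The third equals
$$(u_{j+1}\chi_{j+1}-u_j\chi_j)^2-u_ju_{j+1}(\chi_{j+1}-\chi_j)^2 .$$
It follows that $\sum_j\int u_j'^2\chi_j^2/(2u_j)\,dx\le4\mathcal E$. Keeping only $j=0$ and using $u_0\le1$, we get $\int_{|x|\le n^{1/4}}u_0'^2\,dx\le8\mathcal E$. Cauchy–Schwarz now gives (7).

### Proof of (9)

We use the method of difference operators and nested contours; see [12, 13].

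Take $m=n+j$ rows, with $j\in\{0,1\}$, and tilt the joint law by $e^{-t\operatorname{tr}\Omega}$, where $t=\alpha/k$ and $\alpha$ is real and fixed. By (1), the tilted density of $Y$ is
$$\frac{e^{-\operatorname{tr}\Pi Y}P_0(Y)Z_m(-t)}{\prod_i\mu(p_i)},\qquad\mu(w)=(w+t)^{-m}e^{sw^2/2}.$$
The factor $P_0(Y)Z_m(-t)$ is a unitarily invariant function of $Y$ that does not involve $\Pi$. For distinct $p_i$, the Harish-Chandra–Itzykson–Zuber formula therefore gives the eigenvalue density of $Y$ as
$$\frac{\det[e^{-p_iy_l}]}{\Delta(p)\prod_i\mu(p_i)}$$
times a function independent of $p$.

Multiplying the determinant by $\sum_le^{-\theta y_l}$ is the same as summing over $i$ the shifts $p_i\to p_i+\theta$. Since the density integrates to one, we may apply these shifts to $\Delta(p)\prod_i\mu(p_i)$. With $Q(w)=\mu(w)\prod_i(w-p_i)$, the result is a sum of residues:
$$\mathbb E\operatorname{tr}e^{-\theta Y}=\oint\frac{dw}{2\pi i\,\theta}\,\frac{Q(w+\theta)}{Q(w)}.\tag{16}$$

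Under the integral, this operation replaces $\mu(p)$ by $\mu(p)(w+\theta-p)/(w-p)$. It can therefore be iterated. For small nonzero $\theta_l$ and fixed nested contours around $[p_-,p_+]$ that leave $0$ outside,
$$\mathbb E\prod_{l=1}^r\operatorname{tr}e^{-\theta_lY}=\oint\prod_l\frac{dw_l}{2\pi i\,\theta_l}\frac{Q(w_l+\theta_l)}{Q(w_l)}\prod_{l<l'}\Big(1+\frac{\theta_l\theta_{l'}}{(w_l-w_{l'}+\theta_l)(w_l-w_{l'}-\theta_{l'})}\Big).$$
By continuity this also holds for coinciding $p_i$.

Set $\theta_l=u_l/k$. Then $Q(w+\theta_l)/Q(w)\to e^{-u_lz(w)}$ uniformly on the contours. Expand the last product as a sum over graphs on $r$ vertices. The joint cumulant is the sum over connected graphs. These have at least $r-1$ edges, so the cumulant is $O(k^{2-r})$. For $r=2$ its limit is the double integral defining $V$. Thus, when $f$ is a real linear combination of exponentials, the centred statistic converges to $N(0,V)$ for every fixed $j$ and $\alpha$.

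Passing from $(j,\alpha)=(0,0)$ to general values multiplies $Q$ by $w^{-j}(1+\alpha/kw)^{-n-j}$. The logarithmic derivative of this factor tends to $-j/w+c\alpha/w^2$. By (16), the mean of $\operatorname{tr}f(Y/k)$ therefore changes by $jD-\alpha C+o(1)$. Taking $j=1$ and $\alpha=0$ gives the second line of (9).

With $n$ rows and no tilt, we have
$$\mathbb Ee^{-\alpha S}=e^{\alpha n\operatorname{tr}\Sigma/k}\det(1+\alpha\Sigma/k)^{-n}\to\exp\Big(\tfrac12\alpha^2c\!\int p^{-2}d\nu\Big).$$
Combining this with the tilted limit gives, for all real $\alpha$ and $\omega$,
$$\mathbb E\,e^{-\alpha S+i\omega\xi_f}\to\exp\Big(\tfrac12\alpha^2c\!\int p^{-2}d\nu-i\alpha\omega C-\tfrac12\omega^2V\Big).$$
The pair $(S,\xi_f)$ is tight and the variables $e^{-\alpha S}$ are uniformly integrable. This identifies every subsequential limit and proves the first line of (9) for exponential sums.

Finally, let $f$ be as in section 4. Choose $M$ so that $\|Y\|/k\le M$ with probability tending to one. Take a closed rectangle in the strip that contains $[-M,M]$, $z(\Gamma_1)$ and $z(\Gamma_2)$. By Runge's theorem, followed by the substitution $y\mapsto(e^{uy}-1)/u$ with small $u$, there is a real exponential sum $\tilde f$ with $|f-\tilde f|+|f'-\tilde f'|\le\varepsilon$ on the rectangle. Its values of $V,D,C$ differ from those of $f$ by $O(\varepsilon)$.

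Extend $f-\tilde f$ from $[-M,M]$ to a $C^1$ function $g$ on $\mathbb R$ with $|g'|\le\varepsilon$. As a function of the underlying standard Gaussian variables, $\operatorname{tr}g(Y/k)$ has squared gradient at most a constant times
$$\varepsilon^2\big(s/k+\operatorname{tr}\Omega/k^2\big).$$
The Gaussian Poincaré inequality bounds its variance by $O(\varepsilon^2)$. Adding a row $\mathbf a$ raises the eigenvalues of $Y/k$ by a total of $|\mathbf a|^2/k$, so it changes the mean of $\operatorname{tr}g(Y/k)$ by $O(\varepsilon)$. Letting $\varepsilon\to0$ slowly with $k$ proves (9) for $f$.
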